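# Sequential Resource Allocation with Positional Costs Is Hard to Approximate under Almost-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Huang's *positional allocation* problem. A sequence of $n$ tasks is distributed among $k$ identical agents without reordering, and each task pays its intrinsic cost times a monotone function of its position in its agent's list. Efficient algorithms are known that are exact for two task types, or within a constant factor for a linear positional function. We show that when the positional function is part of the input, no polynomial-time algorithm achieves the ratio $2^{(\log n)^{1/30}}$, unless 3SAT with $s$ clauses can be decided in time $2^{O(s^{0.99})}$. The Almost-Exponential Time Hypothesis (Almost-ETH) excludes the latter. The bound holds for exponential positional functions whose base depends on the instance. With step functions, it also holds for instances that have polylogarithmically many task types and can be solved exactly in quasi-polynomial time. The proof turns the first-fit rule into a planar min–max circuit, and builds an erasure-correcting code that such a circuit can decode.

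## 1 Introduction

Consider a device that must serve $n$ loads, in a given order, from $k$ identical batteries. Every use makes a battery less efficient. If load $i$ has size $T_i$ and is the $p_i$-th load on its battery, a simple model of the wasted energy is

$$C_{total}=\sum_{i=1}^n f(p_i)\cdot T_i, \tag{1}$$

where $f$ is monotone. Fresh batteries should be saved for large loads, but a small load cannot be postponed to make this possible.

Huang [9] introduced the minimization of (1) under the name *positional allocation*. With a linear $f$, it captures total completion time in first-come-first-served queues. Other choices of $f$ describe agents that learn or deteriorate. If tasks can be reordered, sorting solves the problem. Without reordering, Huang gave an exact $O(k^2n)$ algorithm for two task types that works for *every* monotone $f$, and expressed the hope that efficient algorithms would follow in more general settings.

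In this paper we show that even a rough solution of the general problem is hard to find. Assume that 3SAT with $s$ clauses cannot be decided in time $2^{O(s^{0.99})}$. Then, with $f$ part of the input, **no algorithm with running time $n^{O((\log n)^{1/40})}$ approximates positional allocation within $2^{(\log n)^{1/30}}$**. This excludes all constant and polylogarithmic ratios in polynomial time. The result holds for exponential $f$ with an instance-dependent base. It also holds for step functions $f$ with at most $\log^2 n$ values and at most $\log^2 n$ task types. We give an exact quasi-polynomial algorithm for this second class, so the lower bound on the running time has the right form there.

The main difficulty is to create a gap. It cannot come from a hard feasibility question, because the first-fit rule decides whether all tasks can be kept below given cost limits. We show that first fit can evaluate circuits, but these circuits are monotone and planar. In our construction, values get past each other only by being guessed again, at a price, and overpaying for one guess defeats the whole verification. With a naive encoding of the guesses, amplifying this small gap costs as much as exhaustive search.

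We get around this with a code of length 5 and dimension 3 for which a planar monotone circuit corrects any one erasure. After $h$ levels of concatenation, a guess holds about $3^h$ digits, costs about $5^h$, and takes an extra payment of $2^h$ to corrupt. A relative gap of $(2/5)^h$ needs about $(5/2)^h$ rounds of amplification. The reduction beats exhaustive search because $5/2<3$.

### 1.1 Connections with Related Work

Positional costs are well studied when tasks may be reordered, for instance with polynomial [5] and exponential [8] positional functions. For a fixed order, the closest work after [9] is by Bosman, Frascaria, Olver, Sitters and Stougie [6]. They give a constant-factor approximation for total weighted completion time, and a quasi-polynomial time approximation scheme for unit processing times. The unit case is (1) with a linear $f$. Under our hypothesis, the constant factor cannot be extended to general $f$. Berger, Rouhani and Schröder [4] study fixed-order scheduling with deadlines, and we use their theorem that first fit is optimal for unit jobs. We know of no earlier hardness of approximation for positional allocation.

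Another line of research obtains inapproximability from reductions of subexponential size. It includes free games [1], densest $k$-subgraph [10], and recently directed Steiner tree, Santa Claus and makespan on unrelated machines [3]. Our hypothesis follows from Almost-ETH, which Manurangsi [10] proposed after the reported refutation of the Exponential Time Hypothesis. The reduction itself is unconditional and uses no PCP theorem.

Finally, several ingredients are classical. McColl [12] studied the obstruction to planar monotone crossovers. Grid-like layouts of constraint problems are standard in lower bounds for planar approximation schemes [11]. Code concatenation is due to Forney [7]. Alekhnovich, Buss, Moran and Pitassi [2] amplified gaps by substituting a monotone formula into its own inputs. The new parts here are the simulation by first fit, the planar decoder, and a form of substitution that works although our gates cannot amplify signals.

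## 2 Preliminaries

**Positional Allocation Problem.** An instance consists of integers $k$, $m$ and $n=km$, a non-increasing function $f:\{1,\dots,m\}\to\mathbb N$ given as a table, and costs $T_1,\dots,T_n\in\mathbb N$. Zero is allowed, and numbers are written in binary. An allocation gives $m$ tasks to each of $k$ agents. The position $p_i$ is the rank of $i$ among the indices given to the same agent. We write $\mathrm{OPT}$ for the minimum of (1). A *task type* is a value taken by the $T_i$.

Reversing the sequence replaces $f$ by the non-decreasing function $g(p)=f(m+1-p)$. All our proofs use this reversed form.

**The First-Fit Rule.** Suppose each task has a *deadline*, an upper bound on its position, and the agents $1,2,\dots$ are unlimited in number. First fit gives each task in turn to the first agent whose current number of tasks, or *load*, is below the deadline.

**Lemma 1** ([4, Theorem 1]). *The deadlines can be met with $k$ agents if and only if first fit uses at most $k$ agents.*

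**The Hypothesis.** Almost-ETH states that for every $\delta>0$, 3SAT on $\nu$ variables cannot be decided in time $O(2^{\nu^{1-\delta}})$. It implies the same statement for the number of clauses [10, Lemma 4]. We need only this consequence:

> **(H)** No deterministic algorithm decides 3SAT with $s$ clauses in time $2^{O(s^{0.99})}$.

**Programs and Switches.** We describe our instances in a small programming language.

**Definition 1.** A *program* is a fixed sequence of steps acting on a nonempty row of integers. Each step does one of the following at a specified place in the row:

- replace an entry $x$ by $x,x$, or delete an entry;
- add $1$ or $-1$ to an entry;
- replace two *adjacent* entries by their minimum, or by their maximum;
- add $\xi$ to an entry, where the *purchase* $\xi\in\{0,1\}$ is a variable belonging to this step alone.

The *length* is the number of steps, and the *width* is the largest size of the row. The *price* of a choice of purchases is their sum.

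Every step is monotone and commutes with adding a constant to the whole row. A program from one entry to one entry therefore has the form $S(z)=z-\mathrm{loss}$, where the loss depends only on the purchases.

**Definition 2.** Such a program is a *switch* if its loss is never negative. Let $\pi_S(\lambda)$ be the least price at which the loss is less than $\lambda$, or $\infty$ if this is impossible.

Thus $\pi_S$ is non-increasing, and $\pi_S(1)$ is the price of zero loss. Positional allocation can express this price, as the next lemma shows. Its proof is in Appendix A.1.

**Lemma 2.** *From a switch $S$ of length $\sigma\ge1$ and width $w$ one can construct, in time polynomial in $\sigma$, an instance with $n\ge\sigma$ tasks and an integer $u>0$ such that*

$$\min\{\pi_S(1),\sigma\}\le \mathrm{OPT}/u\le \pi_S(1)+1 .$$

*The instance can be given either of two forms:*

*(a) $f(p)=\gamma^{m-p}$ with $\gamma=m^2$;*

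*(b) there are $O(w)$ task types, $f$ takes $O(w)$ values, and all numbers are at most $n^{O(w)}$.*

## 3 The Reduction

It remains to build a switch for which zero loss is cheap only if a given formula is satisfiable. Let $\varphi$ be a 3CNF formula with $s$ clauses, where $s$ is sufficiently large. Define

$$e_j=\frac{3^j+3}{2},\qquad \Sigma_j=\Big\{v\in\mathbb Z:|v|\le \frac{3^{e_j}-1}{2}\Big\}\qquad(j\ge0),$$

$$N_j=3^{e_{j-1}-1}\quad(j\ge1),\qquad P_j=8\prod_{i=1}^jN_i^2\quad(j\ge0).$$

Then $\Sigma_0=\{-4,\dots,4\}$, $|\Sigma_{j-1}|=3N_j$ and $|\Sigma_j|=N_j^3$. By induction, $\Sigma_j\subseteq[-P_j/2,P_j/2]$.

Let $h$ be the least positive integer for which $D=\lceil1.09^h\rceil$ satisfies $De_h\ge s$. Repeating clauses and literals if necessary, split $\varphi$ into $D$ groups of $e_h$ clauses with three literals each. The balanced ternary digits of a number $v_i\in\Sigma_h$ select one literal from each clause of group $i$. For $i<j$, let $R_{ij}\subseteq\Sigma_h^2$ consist of the pairs for which no two of the $2e_h$ selected literals are complementary. Then

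$$\varphi\text{ is satisfiable}\iff \exists\, v_1,\dots,v_D\ \text{ with } (v_i,v_j)\in R_{ij}\text{ for all } i<j. \tag{2}$$

We may assume that all $R_{ij}$ are nonempty. Otherwise $\varphi$ is unsatisfiable, and we use any unsatisfiable system of nonempty relations instead.

Put $Z=P_h+1$ and $Q=P_h(Z+1)\prod_{j=1}^h(N_j^2-1)$. Given a switch $S$ and an integer $a\ge1$, we now build a new switch $\mathcal V_a(S)$. Throughout the construction,

$$A=Qa,\qquad \eta_j=A/P_j,\qquad \theta=\eta_h/(Z+1).$$

All of these are multiples of $a$.

**Gates.** For a nonempty set $E\subseteq\{-A,\dots,A\}^2$, let

$$\Phi_E(x,y)=\max_{(\alpha,\beta)\in E}\min\{x-\alpha,\;y-\beta\}.$$

**Lemma 3.** *The maps $(x,y)\mapsto\Phi_E(x,y)$ and $(x,z,y)\mapsto\min\{z,\Phi_E(x,y)\}$ have purchase-free programs of length $O(A^2)$ and constant width. For each rational $\lambda\in[0,1]$ one can choose $E$ so that*

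$$\Phi_E(x,y)\le\lambda x+(1-\lambda)y,$$

*with equality whenever $|x-y|\le A$ and the right side is an integer.*

The proof is in Appendix A.2. We call a gate of the last kind an *average*. The *test* for a nonempty set $G\subseteq[-A,A]$ of multiples of $a$ is the gate with $E=\{(e,-e):e\in G\}$. In the *plain test*, $G$ contains all these multiples.

**The Code.** Let $N=N_j$. Each $v\in\Sigma_j$ is uniquely $N^2\delta_2+N\delta_1+\delta_0$ with integers $|\delta_i|\le(N-1)/2$. Its *codeword* is

$$x(v)=(\delta_2+\delta_1+\delta_0,\ \ \delta_2,\ \ \delta_2+\delta_1,\ \ \delta_2+\delta_0,\ \ \delta_2-\delta_0)\in\Sigma_{j-1}^5 .$$

Substitution shows that each of the following forms takes the value $v$ at $x(v)$:

$$\begin{aligned}
F_1(x)&=x_1+(N^2-N)\,x_2+(N-1)\,x_3,\\
F_2(x)&=(N^2-N-1)\,x_2+N\,x_3+x_4,\\
F_3(x)&=N\,x_1+\tfrac{(N-1)^2}{2}\,x_4+\tfrac{N^2-1}{2}\,x_5 .
\end{aligned}$$

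Each form has nonnegative integer coefficients with sum $N^2$. Moreover, *each coordinate is absent from at least one form*. Although the forms share variables, their minimum can be computed by operations on adjacent entries.

**Lemma 4.** *There is a purchase-free program with a constant number of gates, the level-$j$ decoder, that maps $y=(y_1,\dots,y_5)$ to one entry of value at most $\min_iF_i(y)/N^2$. Equality holds if all $y_i$ are multiples of $\eta_{j-1}$ in $[-A/2,A/2]$.*

The proof is in Appendix A.3.

**Guesses.** One entry of the row is distinguished as the *token*, written $\bullet$. Initially it is the only entry.

A *bit* duplicates the token and applies $z\mapsto\max\{z-A,S(z)\}$ to both copies. These are two separate *calls* of $S$, each with its own purchases. If the results are $y$ and $y'$, the bit outputs

$$\big(\,y+A/2,\ \ \max\{y,y'\},\ \ y'+A/2\,\big),$$

and the middle entry is the new token.

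A *guess* also replaces the token by three entries, with the token in the middle.

- A *level-0 guess* runs eight bits in succession. It then reduces the eight new entries on each side of the token to one, by three rounds of pairwise averages with $\lambda=1/2$.
- A *level-$j$ guess* runs five level-$(j-1)$ guesses in succession, producing $y_1\dots y_5\bullet y'_5\dots y'_1$. It applies the level-$j$ decoder on the left and its mirror image on the right.

The intended outputs of a level-$j$ guess are $(v\eta_j,\bullet,-v\eta_j)$ for some $v\in\Sigma_j$.

**The Verifier.** The program $\mathcal V_a(S)$ maintains $D$ entries called *strands*, one for each variable in (2). It uses the four operations below and their mirror images. All their guesses have level $h$. We display intended values in units of $\eta_h$.

- *Open.* Make $D$ guesses, producing $v_1\dots v_D\bullet(-v_D)\dots(-v_1)$. The left entries are strands $1,\dots,D$. The right entries are not touched until Close.
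- *Relay.* From $x\,\bullet$, guess to obtain $x\,(-x')\bullet x'$. Apply the plain test to the first two entries, and merge the result into the token by a minimum. This leaves $\bullet\,x'$, and $x'$ continues the strand of $x$.
- *Swap.* From $x\,y\,\bullet$, guess twice to obtain $x\,y\,(-x')\,(-y')\bullet y'\,x'$. Let $i<j$ be the indices of the two strands, in whichever order they appear. Average the first two entries, and then the next two, each time with weight $Z/(Z+1)$ on the entry belonging to strand $i$. Apply the test for $\{(Zb+c)\theta:(b,c)\in R_{ij}\}$ to the two averages, and merge the result into the token by a minimum. This leaves $\bullet\,y'\,x'$, where $x'$ and $y'$ continue the strands of $x$ and $y$.
- *Close.* From $x_1\dots x_D\bullet(-v_D)\dots(-v_1)$, apply the three-entry form of the plain test $D$ times, from the inside out. Only the token remains.

Between Open and Close, the verifier performs $D$ rounds. Each round swaps the last strand past all the others to the front. One relay repositions the token between consecutive swaps, and $D$ relays return it at the end of the round. After $D$ rounds, the original order is restored and every pair of strands has been swapped.

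There are at most $4D^2$ level-$h$ guesses, so the number $K$ of bits satisfies $K\le32D^25^h$. It does not depend on $a$ or $S$. No operation increases the token, so $\mathcal V_a(S)$ is a switch.

> **Algorithm 1: The reduction**
>
> 1. Set $L=\lceil K/2^h\rceil$ and $M=\lceil1.04^h\rceil$.
> 2. Let $S$ be the switch that subtracts $2Q^M$ and then has $2Q^M$ purchase steps.
> 3. For $a=Q^{M-1},Q^{M-2},\dots,1$: repeat $L$ times $S\leftarrow\mathcal V_a(S)$.
> 4. Output the instance that Lemma 2 constructs from $S$.

**Lemma 5.** *Algorithm 1 runs in time $2^{O(s^{0.961})}$. Its output satisfies $\log n=\Theta(3.12^h)$, and the final switch has width $O((\log n)^{1.1})$.*

The calculation is in Appendix A.4.

## 4 Correctness of Algorithm 1

In this section we show that Algorithm 1 creates a gap. An honest solution pays for one call in each bit. For an unsatisfiable formula, many bits must also pay something for their second call, and these surcharges accumulate as the verifier is substituted into itself.

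Run $\mathcal V_a(S)$ on input $0$, so that the token is never positive. A call is *on* if its loss is less than $A$. A bit is *doubled* if both of its calls are on. The first lemma says that a guess can produce any value, but needs many doubled bits to be ambiguous. It is proved in Appendix A.5.

**Lemma 6.** *Consider a level-$j$ guess.*

1. *For each $v\in\Sigma_j$ one can select one call in each bit with the following property. If the token enters as $0$ and the selected calls have zero loss, then the token leaves as $0$, the left output is at least $v\eta_j$, and the right output is at least $-v\eta_j$.*
2. *If fewer than $2^j$ of its bits are doubled, there is an integer $v$ with $|v|\le P_j/2$ such that the left output is at most $v\eta_j$ and the right output is at most $-v\eta_j$.*

If all guesses of the verifier satisfy the second statement and the final loss is small, the vector of strand values can only decrease lexicographically. Close then forces it to be constant, which makes it a solution of (2). This gives the third inequality below. The full proof is in Appendix A.6.

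**Lemma 7.** *Let $S'=\mathcal V_a(S)$ and $A=Qa$.*

1. *If $\varphi$ is satisfiable, then $\pi_{S'}(1)\le K\,\pi_S(1)$.*
2. *For every $\varphi$, $\ \pi_{S'}(A)\ge K\,\pi_S(A)$.*
3. *If $\varphi$ is unsatisfiable, then $\pi_{S'}(a)\ge K\,\pi_S(a)+2^h\,\pi_S(A)$.*

The surcharge is measured at the coarser scale $A$. Repeating the verifier at one scale therefore increases the gap only additively. After $L$ repetitions the gap has doubled, and Algorithm 1 moves to the next scale. Appendix A.7 gives the details.

**Lemma 8.** *Let $S$ be the final switch of Algorithm 1, and let $Y=2Q^MK^{LM}$. The length of $S$ is at least $2^MY$. If $\varphi$ is satisfiable, then $\pi_S(1)\le Y$. Otherwise $\pi_S(1)\ge2^{M-1}Y$.*

Combining the lemmas gives the main result.

**Theorem 1.** *For all sufficiently large $s$, Algorithm 1 maps a 3CNF formula $\varphi$ with $s$ clauses, in deterministic time $2^{O(s^{0.961})}$, to an instance with $n$ tasks and a number $B>0$ such that*

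- *$\mathrm{OPT}\le B$ if $\varphi$ is satisfiable;*
- *$\mathrm{OPT}>2^{(\log n)^{1/30}}B$ if $\varphi$ is unsatisfiable.*

*The instance can be taken from either of the following classes:*

*(a) instances with $f(p)=\gamma^{m-p}$, where $\gamma=m^2$;*

*(b) instances with at most $\log^2n$ task types, at most $\log^2n$ values of $f$, and all numbers at most $2^{\log^3n}$.*

*Consequently, under (H), and in particular under Almost-ETH, no deterministic algorithm with running time $n^{O((\log n)^{1/40})}$ achieves the ratio $2^{(\log n)^{1/30}}$ on either class.*

*Proof.* Take $B=2Yu$. By Lemmas 2 and 8, $\mathrm{OPT}\le B$ in the first case and $\mathrm{OPT}\ge2^{M-2}B$ in the second. Since $3.12^{1/30}<1.039$, Lemma 5 gives $M-2>(\log n)^{1/30}$ for large $s$. The running time and the two classes come from Lemmas 2 and 5.

An approximation algorithm as in the last statement would distinguish the two cases. It would thus decide 3SAT in time $2^{O(s^{0.961\cdot41/40})}$, and $0.961\cdot41/40<0.99$. ∎

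Appendix B solves class (b) exactly in time $n^{O(\log^2n)}$. Under (H), every ratio between $1$ and $2^{(\log n)^{1/30}}$ therefore has complexity $n^{(\log n)^{\Theta(1)}}$ on this class. We have not optimized the exponents. Theorem 1 does not cover a fixed positional function, such as $g(p)=2^p$. It also leaves open whether constant-factor approximation of the unrestricted problem is NP-hard.

## A Proofs

### A.1 Proof of Lemma 2

We first translate $S$ into register instructions, then into deadlines, and finally into costs.

**Step 1: Registers.** On input $0$, every entry computed by $S$ lies in $[-\sigma,\sigma]$. Let $W=w+1$. Keep the row in an initial segment of registers $z_1,\dots,z_W$, all initially zero, and fix $z_0=z_{W+1}=0$. For $1\le\ell\le W$, allow the instructions

$$z_\ell\leftarrow z_\ell\pm1,\qquad z_\ell\leftarrow z_\ell+\xi,\qquad z_\ell\leftarrow \operatorname{op}(z_{\ell-1}+\alpha,\ z_{\ell+1}+\beta),$$

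where $\operatorname{op}\in\{\min,\max\}$ and $\alpha,\beta\in\{0,2\sigma\}$.

A minimum with exactly one offset equal to $2\sigma$ copies a neighbor. Hence $O(W)$ instructions can move a suffix of the row by one place, which implements duplication and deletion. To combine adjacent entries $x,y$, form $x,x,y$, apply $\operatorname{op}$ in the middle, and delete the outer two. Thus $S$ becomes $O(\sigma W)$ instructions, all registers stay in $[-\sigma,\sigma]$, and the output is $z_1$.

**Step 2: Bands.** Divide the positions into consecutive intervals, called *bands*. Order the slots of a band first by agent and then by position. A state is *regular* if the occupied slots of every band form an initial segment in this order.

Under first fit, loads are non-increasing in the index of the agent. A task whose deadline is the last position of a band preserves regularity, because all agents before the chosen one have completed that band and all lower ones.

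We use bands of height $H=4\sigma$. An *$\ell$-task* is a task with deadline $\ell H$. Let $n_\ell$ be the number of tasks in band $\ell$. In a regular state, the *room* of band $\ell\ge2$ is

$$H\lfloor n_{\ell-1}/H\rfloor-n_\ell\ \ge 0 .$$

This counts the free slots of band $\ell$ on agents that have completed band $\ell-1$. Band 1 has infinite room. An $\ell$-task goes to the highest band among $1,\dots,\ell$ that has positive room.

Let $U_\ell=\sum_{i>\ell}n_i$. We generate a task sequence so that, after each instruction, the state is regular and

$$U_\ell=c_\ell+z_\ell\qquad(0\le\ell\le W+1), \tag{3}$$

where the numbers $c_\ell$ are known and independent of the purchases. Initially they are zero.

To *prepare* band $\ell$, issue $6H$ tasks with deadline $iH$ for each $i=1,\dots,\ell-1$ in turn. By induction, batch $i$ lands in band $i$ and adds $6H$ to the room of band $i+1$. Afterwards band $\ell$ has room at least $6H$. Every $U_i$ changes by a known amount, so (3) is maintained.

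**Step 3: Instructions.** The instruction $z_\ell\leftarrow z_\ell\pm1$ needs no task. We only change $c_\ell$ by $\mp1$.

*Purchases.* For $z_\ell\leftarrow z_\ell+\xi$, prepare band $\ell+1$ and then band $\ell$. Issue one *flexible* task with deadline $\ell H+\xi$, followed by $H$ tasks with deadline $(\ell+1)H$.

If $\xi=0$, the flexible task lands in band $\ell$. If $\xi=1$, it goes to the first agent of load exactly $\ell H$, which exists because band $\ell+1$ has room at least $H$. At most one earlier agent has an incomplete band $\ell+1$. The following tasks complete that band first, which restores regularity.

In both cases $n_\ell$ grows by $1-\xi$ and $n_{\ell+1}$ grows by $H+\xi$. So $U_\ell$ grows by $H+\xi$, and every other $U_i$ changes by a known amount.

*Minimum and maximum.* Prepare band $\ell$. Let $\Delta=n_\ell-n_{\ell+1}$ and $\Delta_0=c_{\ell-1}-2c_\ell+c_{\ell+1}$. By (3), $|\Delta-\Delta_0|\le H$. Issue $q$ tasks with deadline $(\ell+1)H$, where

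$$\Delta_0+H\le q<\Delta_0+3H .$$

The residue of $q$ modulo $2H$ will be chosen below.

We have $\Delta\le q<\Delta+4H$, and the room of band $\ell+1$ lies in $(\Delta-H,\Delta]$. So the batch first exhausts this room, after which fewer than $5H$ tasks remain. At this moment the union of bands $\ell$ and $\ell+1$ is filled agent by agent, like a single band of height $2H$. The remaining tasks continue to fill it in this way, because band $\ell$ has room at least $6H$. At the end, therefore, $n_{\ell+1}=\psi(n_\ell+n_{\ell+1})$, where

$$\psi(2Hr+x)=Hr+\max\{0,x-H\}\qquad(r\in\mathbb Z,\ 0\le x\le2H).$$

Each $U_i$ with $i<\ell$ has grown by $q$, each $U_i$ with $i>\ell$ is unchanged, and

$$U_\ell=U_{\ell+1}+\psi(U_{\ell-1}-U_{\ell+1}).$$

Put $x=(z_{\ell-1}+\alpha)-(z_{\ell+1}+\beta)$, so that $|x|\le H$. The argument of $\psi$ equals $c+q+x$ for a known constant $c$. For $|x|\le H$ we have

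$$\psi(2Hr+x)=Hr+\min\{0,x\},\qquad \psi(2Hr+H+x)=Hr+\max\{0,x\}.$$

Choose $c+q\equiv0\pmod{2H}$ for a minimum, and $c+q\equiv H\pmod{2H}$ for a maximum. Then $U_\ell$ is a known constant plus

$$z_{\ell+1}+\beta+\operatorname{op}(0,x)=\operatorname{op}(z_{\ell-1}+\alpha,\ z_{\ell+1}+\beta),$$

which is (3).

After the last instruction, append between $H$ and $2H-1$ tasks with deadline $H$, so that $c_0-c_1=kH$ for an integer $k\ge1$. Now $n_1=kH-z_1$, and first fit uses $\lceil n_1/H\rceil$ agents. By Lemma 1,

$$\text{the deadlines can be met with $k$ agents}\iff S\text{ has zero loss}. \tag{4}$$

Each instruction adds $O(H)$ tasks to band 1, and $n_\ell\le n_1$ for all $\ell$. Hence the total number $t$ of tasks is $O(\sigma W^2H)$, which is polynomial in $\sigma$. Only the deadlines of the flexible tasks depend on the purchases.

**Step 4: Costs.** Let $m=t+(W+1)H$, which is at least $\sigma$ and at least every deadline. Append tasks of cost zero until there are $n=km$ tasks. These complete any allocation of the first $t$ tasks without changing its cost.

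Let $J$ be a set of positive integers containing $\ell H$ and $\ell H+1$ for $1\le\ell\le W+1$. Define

$$g(p)=m^{2\,|\{d\in J\,:\,d<p\}|},\qquad u=m\,g(m).$$

If $d\in J$ and $p>d$, then $g(p)\ge m^2g(d)$. The first $t$ tasks receive the following integer costs.

- A task with fixed deadline $d$ gets $T=u/(m\,g(d))$. It pays at most $u/m$ if it meets its deadline, and at least $mu$ otherwise.
- A flexible task with deadline $d+\xi$ gets $T=u/g(d+1)$. It pays at most $u/m$ up to position $d$, exactly $u$ at position $d+1$, and at least $mu$ later.

By (4), purchases of price $\pi_S(1)$ with zero loss give an allocation of cost at most $\pi_S(1)u+tu/m\le(\pi_S(1)+1)u$.

Conversely, take an allocation of cost less than $mu$. Set $\xi=1$ exactly for the flexible tasks at their position $d+1$. All deadlines are then met, so by (4) there are at least $\pi_S(1)$ such tasks. Thus $\mathrm{OPT}\ge u\min\{\pi_S(1),m\}$.

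Taking $J$ to be all positive integers gives $g(p)=(m^2)^{p-1}$, which is form (a). Taking the smallest allowed $J$ gives form (b). ∎

### A.2 Proof of Lemma 3

Write $\wedge$ for minimum and $\vee$ for maximum. Only the coordinatewise minimal elements of $E$ matter. List them as $(\alpha_i,\beta_i)$ with $\alpha_1<\dots<\alpha_r$ and $\beta_1>\dots>\beta_r$, where $r\le2A+1$. With $x_i=x-\alpha_i$ and $y_i=y-\beta_i$, we claim that

$$\Phi_E(x,y)=x_1\wedge\bigwedge_{i=1}^{r-1}(x_{i+1}\vee y_i)\wedge y_r . \tag{5}$$

For any threshold $\tau$, the indices with $x_i\ge\tau$ form a prefix of $1,\dots,r$, and those with $y_i\ge\tau$ form a suffix. Each side of (5) is at least $\tau$ exactly when this prefix and this suffix intersect. This proves the claim.

Given the row $x,z,y$, absorb the terms of (5) into $z$ one at a time, and finally delete $x$ and $y$. The terms $x_1$ and $y_r$ are shifted copies of neighbors of $z$. For a middle term, form the row $x,x_{i+1},z,z,y_i,y$ and use

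$$(x_{i+1}\wedge z)\vee(z\wedge y_i)=z\wedge(x_{i+1}\vee y_i).$$

Each term takes $O(A)$ steps. For the two-entry map, first insert $z=x_1$.

For an average, let $E$ consist of the pairs in $\{-A,\dots,A\}^2$ with $\lambda\alpha+(1-\lambda)\beta\ge0$. Put $\mu=\lambda x+(1-\lambda)y$. Every pair in $E$ satisfies

$$\min\{x-\alpha,y-\beta\}\le\lambda(x-\alpha)+(1-\lambda)(y-\beta)\le\mu .$$

If $\mu$ is an integer and $|x-y|\le A$, then $(x-\mu,y-\mu)\in E$ gives equality. ∎

### A.3 Proof of Lemma 4

Consider the six convex combinations

$$b_1=\frac{Ny_2+y_3}{N+1},\qquad b_2=\frac{(N^2-N-1)b_1+y_3}{N^2-N},\qquad b_3=\frac{(N-1)y_4+(N+1)y_5}{2N},$$

$$o_1=\frac{y_1+(N^2-1)b_1}{N^2},\qquad o_2=\frac{(N^2-1)b_2+y_4}{N^2},\qquad o_3=\frac{y_1+(N-1)b_3}{N}.$$

Expanding gives $b_2=\big((N^2-N-1)y_2+Ny_3\big)/(N^2-1)$, and $o_i=F_i(y)/N^2$ for $i=1,2,3$. The decoder transforms the row as follows:

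$$\begin{aligned}
(y_1,y_2,y_3,y_4,y_5)&\to(y_1,b_1,y_3,y_4,b_3)\to(y_1,b_1,b_2,y_4,b_3)\\
&\to(y_1,o_1,o_2,b_3)\to(y_1,\ o_1\wedge o_2,\ b_3)\to o_1\wedge o_2\wedge o_3 .
\end{aligned}$$

The first three arrows use duplications and averages of adjacent entries. The last arrow uses the three-entry form of an average.

By Lemma 3 and monotonicity, the computed values are at most the displayed ones. Now suppose all $y_i$ are multiples of $\eta_{j-1}$ in $[-A/2,A/2]$. Every displayed value then lies in this interval. It is also an integer, because $N^2(N^2-1)$ divides $\eta_{j-1}$ and $N$ is odd. So every average is exact. ∎

### A.4 Proof of Lemma 5

We have $s=\Theta(3.27^h)$ and $\log Q=\Theta(3^h)$. Also $\log K=O(h)$, and

$$L=O\big(D^2(5/2)^h\big)=O(2.971^h).$$

In particular, $L\log K=O(3^h)$.

The verifier has $2K$ calls and $O(K)$ gates, and always $A\le Q^M$. So one application changes the length from $\sigma$ to a value between $2K\sigma$ and $2K\sigma+O(KQ^{2M})$. The final length therefore satisfies

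$$2Q^M(2K)^{LM}\le\sigma\le O(Q^{2M})\,(2K)^{LM}. \tag{6}$$

Hence $\log\sigma=\Theta(M3^h)=\Theta(3.12^h)$. The relations, the gates and the switch can be written down in time polynomial in $\sigma$. Lemma 2 now gives $\log n=\Theta(3.12^h)$. The time bound follows from $\log3.12/\log3.27<0.961$.

Each application of the verifier adds $O(D+h)$ to the width. The final width is $O(LM(D+h))=O(3.37^h)$, and $3.37<3.12^{1.1}$. ∎

### A.5 Proof of Lemma 6

We prove both statements by induction on $j$.

*Statement 1.* Suppose a bit receives token $0$ and its left call has zero loss. Then it returns token $0$, with side outputs at least $(A/2,-A/2)$. If instead its right call has zero loss, the side outputs are at least $(-A/2,A/2)$.

For $j=0$, select the left call in $4+v$ bits and the right call in the other $4-v$. All averages are exact on the lower bounds just given, since $8$ divides $A$. By monotonicity, the outputs are at least $vA/8=v\eta_0$ and $-v\eta_0$.

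For $j>0$, use the selections for the five coordinates of $x(v)$. The left decoder receives at least $\eta_{j-1}x(v)$, and the right decoder at least $-\eta_{j-1}x(v)$. By Lemma 4 and monotonicity, their outputs are at least $v\eta_{j-1}/N_j^2=v\eta_j$ and $-v\eta_j$.

*Statement 2.* The token is never positive. So a side output of a bit is at most $A/2$, and it is at most $-A/2$ if its call is not on. A bit that is not doubled therefore has side outputs at most $(\kappa A/2,-\kappa A/2)$ for some sign $\kappa$. For $j=0$ no bit is doubled, and we take $v$ to be half the sum of the eight signs.

For $j>0$, at most one of the five subguesses contains $2^{j-1}$ or more doubled bits. Choose a form $F_r$ in which no such subguess occurs. The induction hypothesis gives an integer $v_i$ for every coordinate that does occur in $F_r$. Let $v$ be the value of $F_r$ at these integers. Then $v$ is an integer with $|v|\le N_j^2P_{j-1}/2=P_j/2$. Since $F_r$ has nonnegative coefficients, Lemma 4 bounds the left output by $v\eta_j$ and the right output by $-v\eta_j$. ∎

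### A.6 Proof of Lemma 7

The test $\Phi$ for a set $G$ has two properties that follow from its definition.

- **(T1)** If $x\ge e$ and $y\ge-e$ for some $e\in G$, then $\Phi(x,y)\ge0$.
- **(T2)** Let $X,X'$ be multiples of $a$. If $x\le X$, $y\le-X'$ and $\Phi(x,y)>-a$, then $X\ge e\ge X'$ for some $e\in G$.

For (T2), take the maximizing $e$. Both $X-e$ and $e-X'$ are multiples of $a$ that exceed $-a$, so they are nonnegative.

*Statement 1.* Take a solution $v_1,\dots,v_D$ of (2). In every guess belonging to strand $i$, use the selection of Lemma 6(1) for $v_i$ or $-v_i$, according to the side on which the strand leaves the guess. Buy zero loss in the $K$ selected calls, and buy nothing else.

By induction along the program, the token is $0$, each entry of strand $i$ is at least $v_i\eta_h$, and the opposite output of its guess is at least $-v_i\eta_h$. In a swap, the averages are exact on these lower bounds. They are thus at least $(Zv_i+v_j)\theta$ and $-(Zv_i+v_j)\theta$. By (T1) every test is nonnegative, so the token stays $0$.

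*Statement 2.* A bit lowers the token by the minimum of $A$ and the losses of its two calls. The token never increases. If the total loss is less than $A$, every bit therefore has a call that is on. Different calls have disjoint purchases, so the price is at least $K\pi_S(A)$.

*Statement 3.* Fix purchases with total loss less than $a$. Then every bit has a call with loss less than $a$, and every test has value greater than $-a$.

Suppose that every level-$h$ guess has fewer than $2^h$ doubled bits. By Lemma 6(2), each guess has an integer *value* $x$, with $|x|\le P_h/2$, such that its strand entry is at most $x\eta_h$ and its opposite output is at most $-x\eta_h$. Follow the vector $(x_1,\dots,x_D)$ of current values, indexed by strand.

In a relay, (T2) gives $x_i\ge x_i'$. In a swap of strands $i<j$, it gives

$$Zx_i+x_j\ \ge\ Zb+c\ \ge\ Zx_i'+x_j'\qquad\text{for some }(b,c)\in R_{ij}.$$

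The numbers $x_i,x_j,b,c,x_i',x_j'$ lie in $[-P_h/2,P_h/2]$, and $Z>P_h$. Hence, in lexicographic order,

$$(x_i,x_j)\succeq(b,c)\succeq(x_i',x_j'). \tag{7}$$

So the whole vector never increases lexicographically. In Close, (T2) shows that the final vector is coordinatewise at least the initial one. The vector is therefore constant, and (7) yields $(x_i,x_j)\in R_{ij}$ at every swap. Every pair is swapped, so $\varphi$ is satisfiable by (2), a contradiction.

Thus at least $2^h$ bits are doubled. In each of the $K$ bits, one call has price at least $\pi_S(a)$. In each doubled bit, the other call has price at least $\pi_S(A)$. ∎

### A.7 Proof of Lemma 8

The bound on the length follows from (6). The initial switch has $\pi(1)=2Q^M$ and $\pi(Q^M)\ge Q^M$. If $\varphi$ is satisfiable, $LM$ applications of Lemma 7(1) give $\pi_S(1)\le Y$.

Let $\varphi$ be unsatisfiable. Fix one value of $a$ in line 3 of Algorithm 1, and let $S_0,\dots,S_L$ be the successive switches at this scale. Lemma 7(2) gives $\pi_{S_i}(A)\ge K^i\pi_{S_0}(A)$. Starting from $\pi_{S_0}(a)\ge\pi_{S_0}(A)$, Lemma 7(3) gives by induction

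$$\pi_{S_i}(a)\ \ge\ K^i\Big(1+\frac{i\,2^h}{K}\Big)\pi_{S_0}(A).$$

Since $L2^h\ge K$, we obtain $\pi_{S_L}(a)\ge2K^L\pi_{S_0}(Qa)$. Chaining this inequality over $a=Q^{M-1},\dots,1$ gives

$$\pi_S(1)\ge2^MK^{LM}Q^M=2^{M-1}Y. \qquad ∎$$

## B A Quasi-Polynomial Upper Bound

For comparison with Theorem 1, we record a simple consequence of Lemma 1. An approximation scheme of this kind for linear $f$ is due to Bosman et al. [6].

**Theorem 2.** *If $f$ takes $d$ distinct values, an optimal allocation can be found with $n^{O(d)}$ arithmetic operations. For every $f$ and $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximation can be found with $n^{O(\varepsilon^{-1}\log(2+f(1)))}$ arithmetic operations.*

*Proof.* Let the bands be the $d$ maximal intervals on which $g$ is constant. Take an optimal allocation, and give each task the last position of its band as a deadline. By Lemma 1, first fit meets these deadlines with $k$ agents, so its allocation is also optimal. As observed in Step 2 of Appendix A.1, it visits only regular states.

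A regular state is determined by the numbers of tasks in the bands, so there are at most $(n+1)^d$ of them. Form a graph on the regular load vectors in $\{0,\dots,m\}^k$. An arc assigns the next task, and its length is the cost of that assignment. A shortest path from the empty state to the full state is an optimal allocation.

For the second statement, first round each positive value of $g$ up to a power of $1+\varepsilon$. ∎
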